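\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{hyp}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dT}{\mathfrak{d}_T}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sign}{\operatorname{sign}}

\title{Off-the-grid learning of mixtures with a single certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

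\begin{abstract}
A mixture of $s$ features from a smooth continuous dictionary is observed in
Gaussian noise. Butucea, Delmas, Dutfoy and Hardy proved that
$\ell_1$-penalized least squares predicts this signal at the rate of the
Lasso, up to a logarithm, when two families of certificate functions exist.

We give a short and self-contained proof of their theorem. We project the noise
on the span of the true features and of their derivatives, a space of dimension
at most $2s$. The correlation of the remaining noise with the dictionary has a
double zero at each true parameter, so one certificate absorbs it. The
prediction bound and the bound on the $\ell_1$-norm then follow from a single
inequality. The hypothesis on derivative certificates turns out to be
unnecessary, both for this theorem and for the accompanying estimation bounds.
\end{abstract}

\section{Introduction}

\subsection{Model and method}

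Let $H_T$ be a real Hilbert space, with scalar product
$\langle\cdot,\cdot\rangle_T$ and norm $\norm{\cdot}_T$. The index $T$ is fixed
throughout; we keep it to match the notation of Butucea, Delmas, Dutfoy and
Hardy~\cite{BDDH}. A continuous dictionary is a map $\varphi_T$ from an
interval $\Theta\subseteq\R$ to $H_T\setminus\{0\}$. Its normalized features
and their mixtures are written:
\[
\phi_T(\theta)=\frac{\varphi_T(\theta)}{\norm{\varphi_T(\theta)}_T}
\quad\text{and}\quad
\beta\Phi_T(\vartheta)=\sum_{k=1}^K\beta_k\,\phi_T(\theta_k),
\qquad \beta\in\R^K,\ \vartheta=(\theta_1,\dots,\theta_K)\in\Theta^K.
\]
Given a compact interval $\Theta_T\subseteq\Theta$, the observation is:
\begin{equation}\label{eq:model}
y=\beta^\star\Phi_T(\vartheta^\star)+w_T,
\end{equation}
where $\beta^\star\in\R^K$ and $\vartheta^\star\in\Theta_T^K$ are unknown. We
set $S^\star=\{k:\beta_k^\star\neq0\}$ and $s=\operatorname{Card}S^\star\geq1$.

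\begin{hyp}[Noise]\label{hyp:noise}
The noise $w_T$ is a random element of $H_T$. For some $\sigma>0$ and
$\Delta_T>0$, every $\langle f,w_T\rangle_T$ with $f\in H_T$ is centered
Gaussian, of variance at most $\sigma^2\Delta_T\norm{f}_T^2$.
\end{hyp}

For a tuning parameter $\kappa>0$, the estimator is any solution of:
\begin{equation}\label{eq:lasso}
(\hat\beta,\hat\vartheta)\in
\operatorname*{argmin}_{\beta\in\R^K,\ \vartheta\in\Theta_T^K}\
\frac12\norm{y-\beta\Phi_T(\vartheta)}_T^2+\kappa\norm{\beta}_{\ell_1}.
\end{equation}
The main theorem of~\cite{BDDH} bounds its prediction error by a constant times
$\sqrt s\,\kappa$, whatever $K$ and the amplitudes are. The purpose of this note
is to prove that theorem more simply.

\subsection{Examples}

Regression on $T$ design points with independent $\mathcal N(0,\sigma^2)$
errors fits Assumption~\ref{hyp:noise}, with the empirical $L^2$-norm and
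$\Delta_T=1/T$. So does a function observed in $L^2$, with independent
$\mathcal N(0,\sigma^2/T)$ errors on its first $T$ coordinates in an
orthonormal basis. In both cases $\norm{w_T}_T$ tends to $\sigma$ as $T$ grows,
so a bound in terms of $\norm{w_T}_T$ would not even give consistency. The two
settings are studied in \cite[Sections~8 and~9]{BDDH}, for translated Gaussian
features and for scaled exponentials respectively.

\subsection{Previous work}

Problem~\eqref{eq:lasso} is the Beurling Lasso of~\cite{dCG} restricted to
measures with at most $K$ atoms. Its analysis rests on certificates, which are
functions $\theta\mapsto\langle\phi_T(\theta),p\rangle_T$ interpolating
prescribed signs at the true parameters. They are usually built from the true
features and their derivatives, see \cite{CFG14,DP,PKP}. The Riemannian metric
used below comes from~\cite{PKP}. For complex exponentials, nearly minimax
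prediction bounds were proved in~\cite{TBR} and~\cite{BCS}, with tools
from~\cite{CFG13}. The paper~\cite{BDDH} carries this method over to general
dictionaries, and~\cite{BDDH2} extends it to collections of signals.

The proof in \cite[Appendix~A.1]{BDDH} sorts the estimated atoms into clusters
around the true parameters and expands each cluster to second order. This
produces four quantities: the errors on the masses of the clusters, their first
moments, their second moments, and the mass left outside. A certificate with
random signs bounds the first quantity. A certificate of another kind, called a
derivative certificate, bounds the second. The last two are bounded with a third
certificate, by estimating a Bregman divergence from both sides. The resulting
inequalities are then solved together. We know of no earlier proof of the
theorem that avoids this scheme.

Our argument comes instead from the theory of finite dictionaries. Dalalyan,
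Hebiri and Lederer~\cite{DHL} analyze the Lasso by projecting the noise on the
span of the active covariates, so that the penalty only has to dominate the
rest. The work closest to ours is that of Ortelli and van de Geer
\cite[Theorem~2.2 and Lemma~2.4]{OvdG}. They enlarge the projection space with
``mock'' variables, and they use a vector that interpolates the active signs
and leaves enough room below $1$ for the remaining noise. Their application is
trend filtering. The underlying geometric fact is that a denoising error is at
most the distance from the noise to the scaled subdifferential of the penalty,
see Oymak and Hassibi \cite[Lemma~4.2]{OH}.

\subsection{Contributions}

We show that the projection method applies to a continuous dictionary, with the
derivatives of the true features as mock variables. Let $P$ be the orthogonal
projection on the span of $\phi_T(\theta_k^\star)$ and
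$\partial_\theta\phi_T(\theta_k^\star)$, $k\in S^\star$. The vector $Pw_T$ is
small because the rank of $P$ is at most $2s$. The process
$Y(\theta)=\langle\phi_T(\theta),w_T-Pw_T\rangle_T$ has a double zero at each
$\theta_k^\star$, so it grows at most quadratically near these points. If $\eta$
is the certificate for the signs of $\beta^\star$, then $1-|\eta|$ grows at least
quadratically there. This leads, with high probability, to:
\[
|Y|\leq\frac\kappa2\,(1-|\eta|)\quad\text{on }\Theta_T,
\]
and the theorem follows from the optimality of the estimator and the
Cauchy--Schwarz inequality.

Compared with~\cite{BDDH}, the proof of the main theorem is simpler in three
ways.
\begin{itemize}
\item[-] The estimated atoms are never sorted or expanded. The four quantities
above, and the system of inequalities between them, do not appear.
\item[-] One deterministic certificate is used instead of three. Derivative
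certificates are not assumed, so their construction
\cite[Appendix~B.2]{BDDH} is not needed in applications either.
\item[-] The Gaussian tail bounds use only one-dimensional marginals, with no
conditioning and no passage to a limit.
\end{itemize}
We keep from the earlier proof the comparison with the true parameters
in~\eqref{eq:lasso} and the Bregman divergence, whose use goes back
to~\cite{BO,AdCG}. No result of the papers cited above is used in the proofs.

\section{Main Results}\label{sec:main}

The hypotheses on the dictionary, the metric $\dT$ and the constant $L\geq1$
are given in Section~\ref{sec:dictionary}. Certificates, their radius $r$ and
their constants $C_N,C_N',C_F,C_B$ are defined in Section~\ref{sec:certif}. We
write $|\Theta_T|_{\dT}$ for the $\dT$-length of $\Theta_T$.

\begin{theorem}\label{th:main}
Consider the model~\eqref{eq:model} under the following conditions.
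\begin{enumerate}[(i)]
\item \textbf{Noise:} Assumption~\ref{hyp:noise} holds.
\item \textbf{Dictionary:} Assumption~\ref{hyp:features} holds.
\item \textbf{Limit kernel:} Assumption~\ref{hyp:limit} holds.
\item \textbf{Proximity of the kernels:} Assumption~\ref{hyp:proximity} holds.
\item \textbf{One certificate:} The sign vector
$(\sign\beta_k^\star,\,k\in S^\star)$ admits a certificate.
\end{enumerate}
Define the following constants, which depend only on $r$ and on the kernel
$\cK_\infty$ over $\Theta_\infty$:
\[
\cC_0=1+2C_B,\qquad \cC_1=\frac{8L}{C_N\wedge C_F},\qquad \cC_2=5,\qquad
\cC_3=\cC_0^2.
\]
Let $\tau>1$ and $\kappa\geq\cC_1\sigma\sqrt{\Delta_T\log\tau}$. Then, on an
event of probability larger than
\[
1-\cC_2\left(\frac{|\Theta_T|_{\dT}}{\tau\sqrt{\log\tau}}\vee\frac1\tau\right),
\]
every solution of~\eqref{eq:lasso} satisfies:
\begin{equation}\label{eq:main}
\norm{\hat\beta\Phi_T(\hat\vartheta)-\beta^\star\Phi_T(\vartheta^\star)}_T
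\leq\cC_0\sqrt s\,\kappa
\qquad\text{and}\qquad
\bigl|\norm{\hat\beta}_{\ell_1}-\norm{\beta^\star}_{\ell_1}\bigr|
\leq\cC_3\,\kappa\,s.
\end{equation}
\end{theorem}

\begin{rem}[Comparison with the original statement]
Theorem~\ref{th:main} contains \cite[Theorem~2.1]{BDDH}. Conditions (i)--(iv)
and the conclusions are the same. Condition~(v) is weaker, since the original
asks for a certificate and a derivative certificate for each of the $2^s$ sign
vectors.
\end{rem}

\begin{rem}[On the constants]
The certificates built in \cite[Section~7]{BDDH} for separated parameters have
$C_B=2$, which gives $\cC_0=5$. With the values computed for Gaussian features
in \cite[Section~8.2]{BDDH}, the original proof gives
$\cC_0\approx7\times10^5$. The constant $\cC_1$ remains large in that example,
about $2\times10^5$ with either proof.
\end{rem}

The estimation bounds of \cite[Theorem~2.5]{BDDH} also hold without derivative
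certificates. To state them, set for $k\in S^\star$:
\[
\tilde S_k=\bigl\{\ell:\ \hat\beta_\ell\neq0,\
\dT(\hat\theta_\ell,\theta_k^\star)\leq r\bigr\},
\qquad\text{and}\qquad \tilde S=\bigcup_{k\in S^\star}\tilde S_k.
\]

\begin{theorem}\label{th:estimation}
In the setting of Theorem~\ref{th:main}, suppose also that
Assumption~\ref{hyp:certif} holds. On the same event, each of the sums:
\[
\sum_{k\in S^\star}\Bigl|\sum_{\ell\in\tilde S_k}|\hat\beta_\ell|
-|\beta_k^\star|\Bigr|,\qquad
\sum_{k\in S^\star}\Bigl|\sum_{\ell\in\tilde S_k}\hat\beta_\ell
-\beta_k^\star\Bigr|,\qquad
\sum_{\ell\notin\tilde S}|\hat\beta_\ell|,\qquad
\sum_{k\in S^\star}\sum_{\ell\in\tilde S_k}|\hat\beta_\ell|\,
\dT(\hat\theta_\ell,\theta_k^\star)^2
\]
is at most $\cC_4\,\kappa\,s$, where $\cC_4$ depends only on $C_N$, $C_N'$,
$C_F$ and $C_B$.
\end{theorem}

\medskip
\noindent\textbf{Outline of the paper.} Sections~\ref{sec:dictionary}
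and~\ref{sec:certif} recall the hypotheses of~\cite{BDDH}. The two theorems are
proved in Appendix~\ref{app:proofs}, with the help of one lemma on Gaussian
tails, proved in Appendix~\ref{app:tails}.

\section{Dictionary, metric and kernels}\label{sec:dictionary}

\subsection{Regularity of the features and Riemannian metric}

The first hypothesis merges Assumptions~3.1 and~3.2 of~\cite{BDDH}.

\begin{hyp}[Features]\label{hyp:features}
The map $\varphi_T:\Theta\to H_T\setminus\{0\}$ is of class $\cC^3$, and
$g_T=\norm{\partial_\theta\phi_T}_T^2$ is positive on $\Theta$.
\end{hyp}

Let $G_T$ be a primitive of $\sqrt{g_T}$. The Riemannian metric
$\dT(\theta,\theta')=|G_T(\theta)-G_T(\theta')|$ is the arc length along the
curve $\phi_T$.

\subsection{The kernel and its approximation}

For a symmetric kernel $\cK$ on $\Theta^2$, set
$g_\cK(\theta)=\partial_x\partial_y\cK(\theta,\theta)$. When $g_\cK>0$, let
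$\cK^{[i,j]}$ be the result of applying the operator $g_\cK^{-1/2}\partial$ to
$\cK$, $i$ times in the first variable and $j$ times in the second. The kernel
of the dictionary is
$\cK_T(\theta,\theta')=\langle\phi_T(\theta),\phi_T(\theta')\rangle_T$, for
which $g_{\cK_T}=g_T$. Assumptions~5.1 and~5.2 of~\cite{BDDH} compare it with a
limit kernel, as follows.

\begin{hyp}[Limit kernel]\label{hyp:limit}
The kernel $\cK_\infty$ on $\Theta^2$ is symmetric, with continuous derivatives
up to order three in each variable. The function $g_{\cK_\infty}$ is positive,
and $\cK_\infty=-\cK_\infty^{[2,0]}=1$ on the diagonal. For some interval
$\Theta_\infty\subseteq\Theta$, the following numbers are finite:
\[
L_{i,j}=\sup_{\Theta_\infty^2}|\cK_\infty^{[i,j]}|\quad(0\leq i,j\leq2)
\qquad\text{and}\qquad
L_3=\sup_{\theta\in\Theta_\infty}\cK_\infty^{[3,3]}(\theta,\theta).
\]
\end{hyp}

\begin{hyp}[Proximity]\label{hyp:proximity}
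We have $\Theta_T\subseteq\Theta_\infty$ and $\cV_T\leq L_{2,2}\wedge L_3$,
where:
\[
\cV_T=\Bigl(\max_{0\leq i,j\leq2}\,\sup_{\Theta_T^2}
|\cK_T^{[i,j]}-\cK_\infty^{[i,j]}|\Bigr)\vee
\sup_{\theta\in\Theta_T}
|\cK_T^{[3,3]}(\theta,\theta)-\cK_\infty^{[3,3]}(\theta,\theta)|.
\]
\end{hyp}

These hypotheses serve only to bound three derivatives of the features with
respect to arc length. We set $L=1\vee\sqrt{2L_{2,2}}\vee\sqrt{2L_3}$.

\begin{lem}[Arc length]\label{lem:arc}
Under Assumptions~\ref{hyp:features}--\ref{hyp:proximity}, the curve
$\psi=\phi_T\circ G_T^{-1}$ is of class $\cC^3$, and
$\norm{\psi^{(i)}}_T\leq L$ on $G_T(\Theta_T)$ for $0\leq i\leq3$.
\end{lem}

\begin{proof}
The map $\phi_T$ is $\cC^3$, and $g_T$ is positive and $\cC^2$. Hence $G_T$ is a
$\cC^3$ diffeomorphism onto its image, and $\psi$ is $\cC^3$. The chain rule
gives $\psi^{(i)}\circ G_T=(g_T^{-1/2}\partial_\theta)^i\phi_T$. Differentiating
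the scalar product that defines $\cK_T$, we get
$\norm{\psi^{(i)}(G_T(\theta))}_T^2=\cK_T^{[i,i]}(\theta,\theta)$. This equals
$1$ for $i=0,1$. On $\Theta_T$, it is at most $L_{2,2}+\cV_T\leq2L_{2,2}$ for
$i=2$, and at most $L_3+\cV_T\leq2L_3$ for $i=3$.
\end{proof}

\section{Certificates}\label{sec:certif}

Fix $r>0$ and positive constants $C_N,C_N',C_F,C_B$, with $C_F<1$, that depend
only on $r$ and $\cK_\infty$. A sign vector $v\in\{-1,1\}^{S^\star}$
\emph{admits a certificate} if there is $p\in H_T$ for which the function
$\eta(\theta)=\langle\phi_T(\theta),p\rangle_T$ on $\Theta_T$ satisfies:
\begin{enumerate}[(a)]
\item $|\eta(\theta)|\leq1-C_N\,\dT(\theta,\theta_k^\star)^2$ whenever
$k\in S^\star$ and $\dT(\theta,\theta_k^\star)\leq r$;
\item $|\eta(\theta)-v_k|\leq C_N'\,\dT(\theta,\theta_k^\star)^2$ whenever
$k\in S^\star$ and $\dT(\theta,\theta_k^\star)\leq r$;
\item $|\eta(\theta)|\leq1-C_F$ whenever $\dT(\theta,\theta_k^\star)>r$ for all
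$k\in S^\star$;
\item $\norm{p}_T\leq C_B\sqrt s$.
\end{enumerate}
For Theorem~\ref{th:main}, Property~(b) is used only through
$\eta(\theta_k^\star)=v_k$. The next hypothesis is Assumption~6.1
of~\cite{BDDH}. We need it only for Theorem~\ref{th:estimation}.

\begin{hyp}[Certificates for all signs]\label{hyp:certif}
The points $\theta_k^\star$, $k\in S^\star$, are at mutual $\dT$-distances
larger than $2r$, and every sign vector admits a certificate.
\end{hyp}

Assumption~6.2 of~\cite{BDDH}, on derivative certificates, is not used anywhere.

\appendix

\section{Proofs of Theorems \ref{th:main} and \ref{th:estimation}}
\label{app:proofs}

The change of parameter $\theta\mapsto G_T(\theta)$ preserves the mixtures,
the problem~\eqref{eq:lasso} and the certificates. By Lemma~\ref{lem:arc}, we
may therefore assume that $\dT(\theta,\theta')=|\theta-\theta'|$ and that
$\norm{\phi_T^{(i)}}_T\leq L$ on $\Theta_T$ for $0\leq i\leq3$. We drop the
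index $T$ from $\phi$, $\Phi$, $w$, the norm and the scalar product.

\subsection{Proof of Theorem \ref{th:main}}

Set $u=2\sigma\sqrt{\Delta_T\log\tau}$ and $c=C_N\wedge C_F<1$. The condition on
$\kappa$ reads $4Lu\leq c\kappa$, and in particular $4u\leq\kappa$. Let $p$ and
$\eta$ be given by Condition~(v), and let
$d(\theta)=\min_{k\in S^\star}|\theta-\theta_k^\star|$. Properties (a)--(c)
give:
\begin{equation}\label{eq:eta}
\eta(\theta_k^\star)=\sign\beta_k^\star\quad(k\in S^\star)
\qquad\text{and}\qquad
1-|\eta|\geq c\,(d^2\wedge1)\quad\text{on }\Theta_T.
\end{equation}

\medskip
\noindent\textbf{Projection of the noise.}
Let $P$ be the orthogonal projection on the span of the vectors
$\phi(\theta_k^\star)$ and $\phi'(\theta_k^\star)$, $k\in S^\star$. It is
deterministic, of rank at most $2s$. Define:
\[
Y(\theta)=\langle\phi(\theta),w-Pw\rangle=\langle(\Id-P)\phi(\theta),w\rangle,
\]
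so that $Y(\theta_k^\star)=Y'(\theta_k^\star)=0$ for $k\in S^\star$. Consider
the event:
\[
\cA=\Bigl\{\norm{Pw}\leq u\sqrt{2s},\quad
\sup_{\Theta_T}|Y|\leq2Lu,\quad \sup_{\Theta_T}|Y''|\leq2Lu\Bigr\}.
\]
We apply Lemma~\ref{lem:tails}~(i) to $P$. Since $\Id-P$ is a contraction,
Lemma~\ref{lem:tails}~(ii) applies to $f=(\Id-P)\phi/L$ and to
$f=(\Id-P)\phi''/L$. This gives:
\[
\P(\cA^c)\leq\frac{\sqrt2}{\tau}+\frac{2}{\tau^2}
+\frac{|\Theta_T|_{\dT}}{\tau\sqrt{\log\tau}}
<5\left(\frac{|\Theta_T|_{\dT}}{\tau\sqrt{\log\tau}}\vee\frac1\tau\right).
\]
From now on we work on $\cA$. Taylor's formula at the nearest $\theta_k^\star$
gives $|Y|\leq Lu\,d^2$, and therefore $|Y|\leq2Lu\,(d^2\wedge1)$.
By~\eqref{eq:eta} and the condition on $\kappa$, we obtain:
\begin{equation}\label{eq:key}
|Y|\leq\frac\kappa2\,(1-|\eta|)\quad\text{on }\Theta_T
\qquad\text{and}\qquad
\norm{Pw}\leq\frac\kappa2\sqrt s.
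\end{equation}

\medskip
\noindent\textbf{Optimality of the estimator.}
Set $h=\hat\beta\Phi(\hat\vartheta)-\beta^\star\Phi(\vartheta^\star)$, and let
$D=\norm{\hat\beta}_{\ell_1}-\norm{\beta^\star}_{\ell_1}-\langle h,p\rangle$ be
the Bregman divergence. By~\eqref{eq:eta} we have
$\langle\beta^\star\Phi(\vartheta^\star),p\rangle=\norm{\beta^\star}_{\ell_1}$,
so that:
\begin{equation}\label{eq:D}
D=\sum_{\ell=1}^K\bigl(|\hat\beta_\ell|-\hat\beta_\ell\,\eta(\hat\theta_\ell)\bigr)
\geq\sum_{\ell=1}^K|\hat\beta_\ell|\bigl(1-|\eta(\hat\theta_\ell)|\bigr)\geq0.
\end{equation}
The criterion in~\eqref{eq:lasso} is no larger at $(\hat\beta,\hat\vartheta)$
than at $(\beta^\star,\vartheta^\star)$. Expanding the square, we get:
\[
\frac12\norm{h}^2+\kappa\bigl(D+\langle h,p\rangle\bigr)
\leq\langle h,w\rangle
=\langle h,Pw\rangle+\sum_{\ell=1}^K\hat\beta_\ell\,Y(\hat\theta_\ell)
\leq\langle h,Pw\rangle+\frac\kappa2D.
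\]
The equality holds because $Y(\theta_k^\star)=0$ for $k\in S^\star$, and the last
inequality follows from~\eqref{eq:key} and~\eqref{eq:D}. We rearrange the terms
and use the Cauchy--Schwarz inequality, with~\eqref{eq:key} and Property~(d):
\[
\norm{h}^2+\kappa D\leq2\langle h,Pw-\kappa p\rangle
\leq\cC_0\sqrt s\,\kappa\,\norm{h}.
\]
Since $D\geq0$, and since $ax-x^2\leq a^2/4$ for all real $a$ and $x$, it
follows that:
\begin{equation}\label{eq:end}
\norm{h}\leq\cC_0\sqrt s\,\kappa
\qquad\text{and}\qquad
D\leq\tfrac14\,\cC_0^2\,\kappa\,s.
\end{equation}
Finally, as $C_B\leq\cC_0/2$, we have
$\bigl|\norm{\hat\beta}_{\ell_1}-\norm{\beta^\star}_{\ell_1}\bigr|
\leq D+\norm{p}\,\norm{h}\leq\cC_0^2\,\kappa\,s$. This
proves~\eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{th:estimation}}

Once~\eqref{eq:end} is known, we can argue as in \cite[Appendix~A]{BDDH}. The
sets $\tilde S_k$ are disjoint by Assumption~\ref{hyp:certif}. Call $F$ and $N$
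the third and the fourth sum of the statement. By~\eqref{eq:D} and
Properties~(a) and~(c), we have $C_FF+C_NN\leq D$, so
$F+N\leq\cC_0^2\,\kappa\,s/(4c)$.

For the second sum, set
$e_k=\sum_{\ell\in\tilde S_k}\hat\beta_\ell-\beta_k^\star$ and choose signs
$v_k$ with $v_ke_k=|e_k|$. Let $\eta_1=\langle\phi,p_1\rangle$ be a certificate
for $v$. Properties (b)--(d) and~\eqref{eq:end} give:
\begin{align*}
\sum_{k\in S^\star}|e_k|
&=\langle h,p_1\rangle
+\sum_{k\in S^\star}\sum_{\ell\in\tilde S_k}
\hat\beta_\ell\bigl(v_k-\eta_1(\hat\theta_\ell)\bigr)
-\sum_{\ell\notin\tilde S}\hat\beta_\ell\,\eta_1(\hat\theta_\ell)\\
&\leq C_B\,\cC_0\,\kappa\,s+C_N'N+F.
\end{align*}

For the first sum, set
$a_k=\sum_{\ell\in\tilde S_k}|\hat\beta_\ell|-|\beta_k^\star|$. The triangle
inequality gives $a_k\geq-|e_k|$, hence $|a_k|\leq a_k+2|e_k|$. We conclude by
summing over $k$, since
$\sum_ka_k\leq\norm{\hat\beta}_{\ell_1}-\norm{\beta^\star}_{\ell_1}
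\leq\cC_3\,\kappa\,s$. \qed

\section{Auxiliary lemma on Gaussian tails}\label{app:tails}

The first bound below is standard. The second is a crossing estimate in the
spirit of Rice's method, see~\cite{AW}. It is a variant of
\cite[Lemma~C.2]{BDDH}, where the path crosses a band whose width tends to zero.
Keeping a band of width $u$ makes the Cauchy--Schwarz inequality sufficient.

\begin{lem}\label{lem:tails}
Suppose that Assumption~\ref{hyp:noise} holds. Let $\tau>1$ and
$u=2\sigma\sqrt{\Delta_T\log\tau}$.
\begin{enumerate}[(i)]
\item If $P$ is an orthogonal projection of finite rank $m\geq1$, then
$\P(\norm{Pw}>u\sqrt m)\leq\sqrt2/\tau$.
\item Let $I$ be a compact interval of length $|I|$. If $f:I\to H_T$ is of class
$\cC^1$, with $\norm{f}\leq1$ and $\norm{f'}\leq1$ on $I$, then:
\[
\P\Bigl(\sup_{\theta\in I}|\langle f(\theta),w\rangle|>2u\Bigr)
\leq\frac1{\tau^2}+\frac{|I|}{2\tau\sqrt{\log\tau}}.
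\]
\end{enumerate}
\end{lem}

\begin{proof}
After rescaling $w$, we may assume that $\sigma^2\Delta_T=1$, so that
$e^{-u^2/4}=1/\tau$. A centered Gaussian variable $Z$ of variance at most $1$
satisfies $\E[e^{Z^2/4}]\leq\sqrt2$ and $\P(|Z|>u)\leq e^{-u^2/2}=\tau^{-2}$.

(i) In an orthonormal basis of the range of $P$, the variable $\norm{Pw}^2/m$ is
the average of the squares of $m$ such variables. By convexity,
$\E[e^{\norm{Pw}^2/(4m)}]\leq\sqrt2$, and Markov's inequality gives the claim.

(ii) The process $X=\langle f,w\rangle$ has $\cC^1$ paths, with
$X'=\langle f',w\rangle$. Both $X(\theta)$ and $X'(\theta)$ are centered Gaussian
of variance at most $1$. Fix $\theta_0\in I$, and suppose that
$|X(\theta_0)|\leq u$ and $\sup_I|X|>2u$. By continuity, $I$ then contains an
interval with $|X|=u$ at one end, $|X|>2u$ at the other, and $|X|>u$ in between.
It follows that:
\[
V:=\int_I|X'(\theta)|\,\mathbf 1_{\{|X(\theta)|>u\}}\,\rd\theta\geq u.
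\]
By Fubini's theorem and the Cauchy--Schwarz inequality:
\[
\E[V]\leq\int_I\E[X'(\theta)^2]^{1/2}\;\P(|X(\theta)|>u)^{1/2}\,\rd\theta
\leq\frac{|I|}{\tau}.
\]
Therefore $\P(\sup_I|X|>2u)\leq\P(|X(\theta_0)|>u)+\P(V\geq u)
\leq\tau^{-2}+|I|/(\tau u)$, which is the claim since $u=2\sqrt{\log\tau}$.
\end{proof}

\end{document}
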